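\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eff}{\operatorname{eff}}

\title{On the efficiency of robust stopping times for detecting changes in distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the density of independent observations switches from a known $p_0$ to a known $p_1$ at an unknown time $\theta$, and that the probability $\alpha$ of ever raising a false alarm must be small. We define the \emph{efficiency} of a stopping time as the smallest fraction of its false alarm probability with which another stopping time can be at least as fast for every $\theta$. We show that, as $\alpha\to0$, every CUSUM rule with arbitrary weights on the candidate change-points has efficiency at least
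\[
e^{\gamma-1}=0.655\ldots,
\]
where $\gamma$ is Euler's constant. The bound does not depend on $p_0,p_1$ and cannot be improved. Conversely, any stopping time is matched at every $\theta$ by a weighted CUSUM whose false alarm probability is at most $e^{1-\gamma}+o(1)$ times as large. We also find the exact limiting efficiency of the robust stopping times of Golubev and Safarian; its infimum over $p_0,p_1$ is again $e^{\gamma-1}$. The constant comes from a non-asymptotic inequality between the maximum and a mixture of the change-point likelihoods.
\end{abstract}

\section{Introduction}

Independent observations $X_1,X_2,\ldots$ arrive one at a time. Their density is $p_0$ before an unknown moment $\theta\in\{1,2,\ldots\}$ and $p_1$ from this moment on. Both densities are known. We write $\Pb_\theta$ for the law of the sequence, $\Pb_\infty$ for its law when there is no change, and
\[
Z_i=\log\frac{p_1(X_i)}{p_0(X_i)},\qquad S_n=\sum_{i=1}^nZ_i,\qquad \mu_1=\E_1Z_1 .
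\]
Throughout the paper we assume that
\begin{equation}\label{A}
\text{$p_0,p_1$ vanish on the same set,\quad the law of $Z_1$ has no atoms,\quad $\E_1Z_1^2<\infty$.}
\end{equation}
A stopping time $\tau$, possibly randomized, is described by
\begin{itemize}
\item its \emph{global false alarm probability}
\[
\alpha(\tau)=\sup_\theta\Pb_\theta\{\tau<\theta\}=\Pb_\infty\{\tau<\infty\};
\]
\item its \emph{delay function}
\[
D(\theta;\tau)=\E_\theta[\tau-\theta+1\mid\tau\ge\theta]
=1+\frac{\E_\theta(\tau-\theta)_+}{1-\Pb_\theta\{\tau<\theta\}} .
\]
\end{itemize}
We condition on $\{\tau\ge\theta\}$ so that a false alarm is not counted as an instant detection.

Golubev and Safarian \cite{GS} look for stopping times with $\alpha(\tau)\le\alpha$ that are fast for all $\theta$ at once. The obstacle, as they point out, is that one has to compare functions of $\theta$. Their proposal is a CUSUM rule with a slowly growing threshold, and they remark, on the evidence of a simulated trajectory, that the CUSUM and Shiryaev--Roberts (SR) statistics behave much alike. We ask how much can be lost by building the rule on CUSUM.

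The question can be posed without a prior and without ordering functions that cross. Given a stopping time $\sigma$, consider the problem
\begin{equation}\label{prob}
\alpha(\tau)\rightarrow\min_\tau\quad\textbf{subject to}\quad
D(\theta;\tau)\le D(\theta;\sigma)\quad\textbf{for all}\ \theta\ge1 .
\end{equation}
The \emph{efficiency} $\eff(\sigma)\in[0,1]$ is the value of this problem divided by $\alpha(\sigma)$. Before stating the results, we recall what is known about the two usual constructions.

\subsection{A Bayes approach}

Here the likelihood ratios $e^{S_n-S_{k-1}}$ of the candidate change-points $k\le n$ are averaged with prior weights. Equal weights give the SR statistic \cite{Shi,Rob}, which minimizes the stationary delay for a given average run length \cite{PT}. The minimal delay is expanded up to $o(1)$ in \cite{TPP}. Under the constraint $\alpha(\tau)\le\alpha$, Tartakovsky \cite{Tar} proved that for a fixed prior the mixture rule is first-order optimal as $\alpha\to0$, and he gave higher-order approximations to its performance.

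\subsection{A maximum likelihood approach}

Maximizing over $k$ instead gives the CUSUM statistic \cite{Page}
\[
M(X^n)=\max_{k\le n}(S_n-S_{k-1}).
\]
With a constant threshold it is optimal in Lorden's sense \cite{Mou,Rit}, but then $\alpha(\tau)=1$. Borovkov \cite{Bor} showed that suitable growing thresholds are first-order optimal as $\theta\to\infty$. Recent bounds of the same order under global constraints can be found in \cite{HV,SR}.

The rule of \cite{GS} is defined as follows. Fix $m\ge1$ and $\epsilon\in(0,1]$. For $x\ge1$ let $\Phi_0(x)=x$, $\Phi_j(x)=1+\log\Phi_{j-1}(x)$, and
\[
\Lambda(x)=\frac1{\epsilon\,\Phi_m^{\epsilon}(x)},\qquad b(x)=-\log[\Lambda(x)-\Lambda(x+1)].
\]
The robust stopping time is
\begin{equation}\label{GSrule}
\widetilde\tau_t=\min\{n:\ M(X^n)\ge t+b(n)\},
\end{equation}
where $t$ is tuned to the level $\alpha$. Thus $\alpha\to0$ corresponds to $t\to\infty$.

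CUSUM and SR rules with constant thresholds have often been compared: by simulation \cite{Rob}, for Brownian motion \cite{PS}, through model-dependent asymptotic approximations \cite{TI}, and by solving integral equations for Gaussian data \cite{MPT}.

None of these results bounds the efficiency:
\begin{itemize}
\item first-order optimality of the delay determines the false alarm probability at best up to a factor $\alpha^{o(1)}$;
\item the finer comparisons concern constant thresholds, immediate or very late changes, and constants that depend on the model.
\end{itemize}
We know of no earlier bound on the loss of CUSUM that is free of the model.

\section{Efficiency of CUSUM stopping times}

We first allow an arbitrary threshold $\log(1/v_k)$ for each candidate change-point $k$. For weights $v_k\ge0$ put $V_0=0$ and
\[
V_n=\max_{k\le n}v_ke^{S_n-S_{k-1}}=\max\{V_{n-1},v_n\}\,e^{Z_n},
\qquad \sigma_v=\min\{n:\ V_n\ge1\}.
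\]
We call $\sigma_v$ a \emph{weighted CUSUM}. No monotonicity or smoothness of $v$ is required. In \eqref{GSrule} the threshold is attached to the current time $n$ rather than to $k$, so that rule is treated separately in Theorem \ref{thGS}.

With the weights we associate the numbers
\begin{equation}\label{pi}
\pi_k=\E_\infty(v_k-V_{k-1})_+,\qquad |\pi|=\sum_{k\ge1}\pi_k,\qquad q_k=\frac{\pi_k}{|\pi|}.
\end{equation}
For constant weights, the variables $(v_k-V_{k-1})_+$ describe the least favorable data-dependent change of Moustakides \cite{Mou} and Ritov \cite{Rit}. Their expectations give an ordinary prior $q$.

Let $f_k=e^{-S_{k-1}}$ be the density of $\Pb_k$ with respect to $\Pb_1$, and set
\[
g=\sup_{k\ge1}v_kf_k,\qquad h=\sum_{k\ge1}\pi_kf_k .
\]
All our bounds rest on the following non-asymptotic inequality.

\begin{thm}\label{thineq}
Let $0<|\pi|<\infty$. Then $\E_1g=\E_1h=|\pi|$ and
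\[
\E_1(h-xg)_+\le|\pi|\,e^{-x}\qquad\text{for all }x\ge0 .
\]
Consequently,
\begin{equation}\label{KL}
\frac1{|\pi|}\,\E_1\Bigl[h\log\frac hg\Bigr]\le1-\gamma,\qquad
\frac1{|\pi|}\,\E_1\Bigl[\frac{h^2}g\Bigr]\le2 .
\end{equation}
\end{thm}

Here $h/|\pi|$ is the Bayes mixture for the prior $q$, and $g/|\pi|$ is a weighted version of Shtarkov's normalized maximum likelihood \cite{Sht}. So the Kullback--Leibler divergence of the first from the second never exceeds $1-\gamma=0.4227\ldots$.

The next theorem turns this into a statement about delays. In it and in Theorem \ref{thcomplete}, the $o(1)$ terms depend on $p_0,p_1$ but are uniform in $v$ and $\tau$.

\begin{thm}\label{theff}
Let $v\not\equiv0$. As $\alpha(\sigma_v)\to0$,
\[
\eff(\sigma_v)\ge e^{\gamma-1}-o(1).
\]
More precisely, $|\pi|\to0$, and if $\alpha(\tau)\to0$ and $D(\cdot;\tau)$ is finite on the support of $q$, then
\begin{equation}\label{bayes}
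\sum_{\theta:\,q_\theta>0}q_\theta\bigl[D(\theta;\sigma_v)-D(\theta;\tau)\bigr]
\le\frac1{\mu_1}\Bigl\{1-\gamma+\log\frac{\alpha(\tau)}{\alpha(\sigma_v)}\Bigr\}+o(1).
\end{equation}
\end{thm}

In particular, at the same false alarm level no stopping time gains more than $(1-\gamma)/\mu_1+o(1)$ observations over $\sigma_v$ at every $\theta$. In the other direction, weighted CUSUMs reach every attainable delay function.

\begin{thm}\label{thcomplete}
For every stopping time $\tau$ with $\alpha(\tau)\le\alpha$ there are weights $v$ such that
\[
D(\theta;\sigma_v)\le D(\theta;\tau)\quad\text{for all }\theta\ge1,
\qquad
\alpha(\sigma_v)\le\bigl(e^{1-\gamma}+o(1)\bigr)\alpha,
\]
as $\alpha\to0$.
\end{thm}

So, up to the factor $e^{1-\gamma}=1.526\ldots$ in the false alarm probability, choosing a stopping time amounts to choosing a sequence of weights.

We now return to the rule \eqref{GSrule}. Let $(W_j)_{j\in\mathbb Z}$ be the two-sided random walk with $W_0=0$ and independent halves, where $(W_j)_{j\ge1}$ is distributed as $(-S_j)$ under $\Pb_1$, and $(W_{-j})_{j\ge1}$ as $(S_j)$ under $\Pb_\infty$. Define
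\[
\Sigma=\frac{\sum_je^{W_j}}{\max_je^{W_j}},\qquad
G(p_0,p_1)=\E\log\Sigma+\log\E\,\Sigma^{-1}.
\]
The variable $1/\Sigma$ is the largest posterior probability of a change-point under the flat prior. It is familiar from the work of Siegmund and Yakir \cite{SY}. The number $e^{-G}$ is the ratio of its geometric mean to its arithmetic mean.

\begin{thm}\label{thGS}
For all $m\ge1$ and $\epsilon\in(0,1]$,
\[
\lim_{t\to\infty}\eff(\widetilde\tau_t)=e^{-G(p_0,p_1)} .
\]
\end{thm}

\begin{thm}\label{thsharp}
Over all pairs of densities satisfying \eqref{A},
\[
\sup G(p_0,p_1)=1-\gamma .
\]
Moreover, the constant $e^{\gamma-1}$ in Theorem \ref{theff} cannot be replaced by a larger absolute constant.
\end{thm}

\medskip
\noindent\textbf{Remark.} The number $0.655$ plays for CUSUM the role that the Hodges--Lehmann bound $0.864$ \cite{HL} plays for the Wilcoxon test. For Brownian motion, the classical expansions of the CUSUM and SR delays for late changes differ by $(\gamma-1/2)/\mu_1$, see \cite{PS}; this corresponds to an efficiency of $0.926$. The worst loss is more than five times as large. It is approached when almost all observations are nearly uninformative and the rare remaining ones are nearly decisive. We do not claim that the constant in Theorem \ref{thcomplete} is the best possible.

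\appendix
\section{Appendix}

We write $\F_n$ for the information available at time $n$, including any auxiliary randomization.

\begin{proof}[Proof of Theorem \ref{thineq}]
Let $g_0=0$ and $g_n=\max_{k\le n}v_kf_k=e^{-S_n}V_n$. Then $g_k-g_{k-1}=(v_k-V_{k-1})_+f_k$, and so
\begin{equation}\label{incr}
\E_1(g_k-g_{k-1})=\pi_k=\E_1(\pi_kf_k).
\end{equation}
Summing over $k$ gives $\E_1g=\E_1h=|\pi|$.

The sums below run over the $k$ with $\pi_k>0$. For such $k$ put
\[
h^k=\sum_{j\ge k}\pi_jf_j,\qquad g^k=\sup_{j\ge k}v_jf_j,\qquad Y_k=\frac{h^k}{g^k},
\]
and let $Y=h/g$. By telescoping and since $g^k\le g$,
\[
(h-xg)_+=\sum_k\bigl[(h^k-xg)_+-(h^k-\pi_kf_k-xg)_+\bigr]
\le\sum_k\pi_kf_k\mathbf 1\{Y_k>x\}.
\]
The ratio $Y_k$ depends only on $X_k,X_{k+1},\ldots$, whereas $f_k$ and $g_k-g_{k-1}$ depend only on $X_1,\ldots,X_{k-1}$. Hence, by \eqref{incr},
\[
\E_1(h-xg)_+\le\E_1\sum_k(g_k-g_{k-1})\mathbf 1\{Y_k>x\}.
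\]
If $g_k>g_{k-1}$, then $g^k=g$ and therefore $Y_k\le Y$. So the right-hand side is at most $\E_1[g;Y>x]$.

Let $\mathbf Q$ be the probability measure with $\Pb_1$-density $g/|\pi|$, and let $u(x)=\E_{\mathbf Q}(Y-x)_+$. We have shown that $u(x)\le\mathbf Q\{Y>x\}$, which is the ``new better than used in expectation'' property of reliability theory. We conclude by the usual argument for that class \cite{MP}. Since $u(0)=1$ and $u'(x)=-\mathbf Q\{Y>x\}\le-u(x)$ almost everywhere, we have $u(x)\le e^{-x}$. Thus under $\mathbf Q$ the variable $Y$ has mean one and is dominated in the convex order by a standard exponential variable. Applying this to $y\log y$ and $y^2$, and using $\int_0^\infty y\log y\,e^{-y}dy=1-\gamma$, we get \eqref{KL}.
\end{proof}

We shall use two classical facts about $T_a=\min\{n:S_n\ge a\}$, $a>0$.
\begin{itemize}
\item[(F1)] Under $\Pb_1$, as $a\to\infty$, the overshoot $S_{T_a}-a$ converges in law to a variable $\chi\ge0$ that has a density, and its mean converges to $\E\chi<\infty$ \cite[Ch.~2]{Woo}. With $\varkappa=\E\chi$ and $\nu=\E e^{-\chi}$, it follows that
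\[
\mu_1\E_1T_a=a+\varkappa+o(1),\qquad \Pb_\infty\{T_a<\infty\}=(\nu+o(1))e^{-a}.
\]
\item[(F2)] If a stopping time $T$ satisfies $\Pb_\infty\{T<\infty\}\le\Pb_\infty\{T_a<\infty\}$, then $\E_1T\ge\E_1T_a$ \cite[pp.~107--108]{CRS}.
\end{itemize}

All our statistics obey a recursion $V_n=(V_{n-1}+a_n)e^{Z_n}$ with $\F_{n-1}$-measurable $a_n\ge0$. For the weighted CUSUM, $a_n=(v_n-V_{n-1})_+$. If $V_0=0$, then $V_n=\sum_{k\le n}a_ke^{S_n-S_{k-1}}$. This is a $\Pb_\infty$-submartingale, and for any stopping time $\rho$ and $\F_\rho$-measurable $Y\ge0$, a change of measure gives
\begin{equation}\label{com}
\E_\infty[Y;\ \rho<\infty,\ V_\rho>0]=\sum_k\E_k\bigl[a_kY/V_\rho;\ a_k>0,\ k\le\rho<\infty\bigr].
\end{equation}

\begin{lemma}\label{Ltest}
Let $\ell(x)=x+e^{-x}/\nu$ and $w(x)=\inf\E_1\ell(x+S_T)$, the infimum being over stopping times $T\ge0$ with $\E_1T<\infty$. Then $w$ is bounded below and $\liminf_{x\to-\infty}w(x)\ge1+\varkappa$.
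\end{lemma}

\begin{proof}
The first claim holds because $\ell$ is bounded below. Let $p=\Pb_\infty\{T<\infty\}=\E_1e^{-S_T}$. Wald's identity and Jensen's inequality give $\mu_1\E_1T\ge\log(1/p)$. For fixed $\delta\in(0,1)$ and small $p$, (F2) applies with $a=\log[(1-\delta)\nu/p]$. Hence, by (F1),
\[
\mu_1\E_1T\ge\log(\nu/p)+\varkappa-\omega(p),
\]
where $\omega$ is bounded on $(0,1]$ and $\omega(0+)=0$. With $y=e^{-x}p/\nu$ we obtain
\[
\E_1\ell(x+S_T)\ge y-\log y+\varkappa-\omega(p).
\]
Let $x\to-\infty$. If $p\le e^{x/2}$, this is at least $1+\varkappa-o(1)$. Otherwise $y\ge e^{-x/2}$, and the bound tends to infinity.
\end{proof}

The next lemma is a version of the nonlinear renewal theorem \cite[Ch.~4]{Woo}. We prove it because we need uniformity.

\begin{lemma}\label{Lover}
Fix $B\ge0$. Let $c(1)\ge0$ and $0\le c(n+1)-c(n)\le B/n$. Let $V_n=(V_{n-1}+a_n)e^{Z_n}$, where $a_n\in[0,1]$ is $\F_{n-1}$-measurable, $V_0$ and $a_1$ are constants, $0\le V_0\le e^{c(1)}$ and $V_0+a_1>0$. Put
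\[
N=\min\{n\ge1:\ \log V_n\ge c(n)\},\qquad U=\log V_N-c(N).
\]
Then $\E_1N<\infty$, and the family of all such $U$ is uniformly integrable under $\Pb_1$. Along any sequence of such data with $c(1)-\log(1+V_0)\to\infty$, the variable $U$ converges in law to $\chi$. In particular, $\E_1U\to\varkappa$ and $\E_1e^{-U}\to\nu$.
\end{lemma}

\begin{proof}
Let $x_n=\log(V_n+a_{n+1})-c(n+1)$, $n\ge0$. This variable is $\F_n$-measurable, $x_n\le\log2<1$ for $n<N$, and $U=x_{N-1}+Z_N$. For a constant $B'=B'(B,\mu_1)$ and all $n,j$,
\[
x_{n+j}-x_n\ge S_{n+j}-S_n-B'-j\mu_1/2 .
\]
Since $\E_1e^{-Z_1}=1$, Chernoff's bound shows that $\sum_{j\ge0}\Pb_1\{S_j\le y+j\mu_1/2\}<\infty$ for every $y$. This gives $\E_1N<\infty$. Applied at the first visit of $(x_n)$ to an interval of length one, it also bounds the expected number of visits to that interval by a constant $C$ depending only on $B,p_0,p_1$. Therefore
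\[
\Pb_1\{U>x\}\le\Gamma(x):=C\sum_{i\ge-1}\Pb_1\{Z_1>x+i\}.
\]
The function $\Gamma$ is integrable on $[0,\infty)$ by \eqref{A}, which proves uniform integrability.

Now fix $\delta\in(0,1)$ and a large $s$. Let $N_s$ be the stopping time for the boundary $c-s$, and put $a=c(N_s)-\log V_{N_s}$. Far enough along the sequence, $a\in[s/2,s]$ except with probability $\Gamma(s/2)$. The walk $S'_j=S_{N_s+j}-S_{N_s}$ is independent of $a$. Choose $J$ so that it reaches $s$ within $J$ steps except with probability $\delta$.

The process $\eta_n=\log V_n-c(n)-S_n$ satisfies $|\eta_{n+1}-\eta_n|\le1/V_n+B/n$. We have $V_{N_s+j}\ge e^{c(1)-s+S_j'}$. Also $N_s\to\infty$ in probability, because $V_n\le(1+V_0)\sum_{k\le n}e^{S_n-S_{k-1}}$. Hence $\max_{j\le J}|\eta_{N_s+j}-\eta_{N_s}|<\delta$ with probability tending to one.

Let $\chi'$ be the overshoot of $S'$ over $a-\delta$. If $\chi'\ge2\delta$ and none of the exceptional events occurs, then $N-N_s$ is the time of this passage and $|U-\chi'|\le2\delta$. By (F1), the law of $\chi'$ is close to that of $\chi$ for large $s$, and $\chi$ has no atom at zero. It remains to let $s\to\infty$ and then $\delta\to0$.
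\end{proof}

Below, this lemma is always applied under $\Pb_k$, conditionally on $\F_{k-1}$, with time shifted by $k-1$.

Let $\varrho=\int\sqrt{p_0p_1}<1$, so that $\E_k\sqrt{f_j/f_k}=\varrho^{|j-k|}$. For an arbitrary probability distribution $q$ on $\{1,2,\ldots\}$ define, with sums over its support,
\[
\xi_k=\log\frac{\sum_jq_jf_j}{q_kf_k}\ge0,\qquad
\mathcal H(q)=\sum_kq_k\E_k\xi_k,\qquad
\mathcal J(q;\tau)=\sum_kq_k\bigl[\mu_1D(k;\tau)+\log q_k\bigr].
\]
Thus $\mathcal H(q)$ is the conditional entropy of $\theta\sim q$ given all the observations. Uniformly in $q$,
\begin{equation}\label{xi}
\sum_kq_k\E_ke^{\xi_k/2}\le\sum_{j,k}\sqrt{q_jq_k}\,\varrho^{|j-k|}\le\frac{1+\varrho}{1-\varrho}.
\end{equation}

\begin{lemma}\label{Llow}
As $\alpha\to0$, uniformly over all $q$ and all $\tau$ such that $\alpha(\tau)\le\alpha$ and $D(\cdot;\tau)$ is finite on the support of $q$,
\[
\mathcal J(q;\tau)\ge\log\frac\nu\alpha+\varkappa-\mathcal H(q)-o(1).
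\]
\end{lemma}

\begin{proof}
Let $\Pb$ be the joint law of $\theta\sim q$ and the observations. Put $\beta=\alpha/\nu$ and $R_n=\beta\sum_{k\le n}q_ke^{S_n-S_{k-1}}$. By \eqref{com}, $\E[1/R_\tau;\theta\le\tau]\le\alpha/\beta\le1$, and hence
\begin{equation}\label{neg}
\E\bigl[(\log R_\tau)_-^2;\ \theta\le\tau\bigr]\le1 .
\end{equation}
Since $R_\tau\le\beta q_ke^{S_\tau-S_{k-1}+\xi_k}$, Wald's identity gives
\[
\mu_1D(k;\tau)+\log q_k\ge\log(1/\beta)+\E_k[\log R_\tau-\xi_k\mid\tau\ge k].
\]
We have $\Pb_k\{\tau\ge k\}\ge1-\alpha$. So by \eqref{xi} and \eqref{neg} the series $\mathcal J(q;\tau)$ is well defined in $(-\infty,\infty]$, and
\[
\mathcal J(q;\tau)\ge\log(1/\beta)+\E[\log R_\tau;\ \theta\le\tau]-\mathcal H(q)-O(\alpha).
\]
It remains to show that the expectation here is at least $\varkappa-o(1)$.

Let $\rho'=\min\{n:R_n\ge\sqrt\beta\}$ and $\rho=\min\{\rho',\tau\}$. By Doob's inequality, $\Pb\{\rho<\theta\}\le\sqrt\beta+\alpha$. So by \eqref{neg} the event $\{\rho<\theta\le\tau\}$ contributes at least $-o(1)$.

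On $\{\theta\le\rho\}$ put $\widetilde R=R_\rho e^{S_\tau-S_\rho}\le R_\tau$. On this event, given $\theta$ and $\F_\rho$, the later observations are i.i.d.\ with density $p_1$. The conditional mean of $e^{-(S_\tau-S_\rho)}$ is therefore $\Pb_\infty\{\tau<\infty\mid\F_\rho\}$, and \eqref{com} yields $\E[1/\widetilde R;\theta\le\rho]\le\alpha/\beta=\nu$. Consequently
\[
\E[\log R_\tau;\ \theta\le\rho]+1\ge\E[\ell(\log\widetilde R);\ \theta\le\rho]\ge\E[w(\log R_\rho);\ \theta\le\rho].
\]
On $\{\theta\le\rho\}$ we have $\log R_\rho\le\frac12\log\beta+U$, where $U$ is the overshoot at $\rho'$. Lemma \ref{Lover}, applied to $R_n/\beta$, shows that $U$ is uniformly tight. By Lemma \ref{Ltest}, the last expectation is at least $1+\varkappa-o(1)$.
\end{proof}

\begin{lemma}\label{Lup}
Let $\pi$ and $q$ be given by \eqref{pi}. As $|\pi|\to0$, uniformly in $v\not\equiv0$,
\[
\alpha(\sigma_v)=(\nu+o(1))|\pi|,\qquad
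\mathcal J(q;\sigma_v)\le\log\frac1{|\pi|}+\varkappa-\mathcal H(q)+1-\gamma+o(1).
\]
The delay $D(\cdot;\sigma_v)$ is finite on the support of $q$, and the series $\mathcal J(q;\sigma_v)$ converges absolutely.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_v$ and $a_k=(v_k-V_{k-1})_+$. We have
\[
a_k\le v_k\le\E_\infty\max\{v_k,V_{k-1}\}=\E_\infty V_k=\pi_1+\dots+\pi_k\le|\pi|.
\]
Hence $\Pb_\infty\{\sup_nV_n\ge x\}\le|\pi|/x$, and in particular $\alpha(\sigma)\le|\pi|$. When $\pi_k>0$, Lemma \ref{Lover} applies on $\{\sigma\ge k\}$ to $V_n/|\pi|$ with $c\equiv\log(1/|\pi|)$. Also $D(k;\sigma)\le\E_1T_{\log(1/v_k)}<\infty$.

If $a_k>0$, then $V_{k-1}<|\pi|$. So \eqref{com} and Lemma \ref{Lover} give
\[
\alpha(\sigma)=(\nu+o(1))\sum_k\E_\infty[a_k;\ \sigma\ge k].
\]
Both $a_k$ and $\mathbf 1\{\sigma\ge k\}$ are nonincreasing functions of the independent variables $Z_1,\ldots,Z_{k-1}$. By Harris's inequality \cite{Har} their covariance is nonnegative, so the $k$th term lies between $(1-|\pi|)\pi_k$ and $\pi_k$. This proves the first claim.

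Let $\pi_k>0$. Since $V_{k-1}\le|\pi|^{1/2}$ except with probability $|\pi|^{1/2}$, Lemma \ref{Lover} gives, uniformly in $k$,
\begin{equation}\label{ov}
\E_k[\log V_\sigma\mid\sigma\ge k]=\varkappa+o(1).
\end{equation}
On $\{\sigma\ge k\}$ the relation $V_\sigma=e^{S_\sigma}g_\sigma$ can be written as
\begin{equation}\label{dec}
S_\sigma-S_{k-1}+\log\pi_k=\log V_\sigma+\log\frac g{g_\sigma}+\log\frac hg-\xi_k .
\end{equation}
We take $\E_k[\,\cdot\mid\sigma\ge k]$ and average with the weights $q_k$. The left-hand side gives $\mathcal J(q;\sigma)+\log|\pi|$, and the first term on the right is covered by \eqref{ov}.

Since $g_\sigma\ge e^{-S_\sigma}$ and $v_j\le|\pi|$,
\[
1\le g/g_\sigma\le\max\Bigl\{1,\ |\pi|\sup_{n\ge\sigma}e^{-(S_n-S_\sigma)}\Bigr\}.
\]
The supremum exceeds $x$ with conditional probability at most $1/x$. So the second term contributes at most $|\pi|$.

The last two terms have uniformly bounded second moments under the joint law of $\theta\sim q$ and the observations. For $\xi_\theta$ this follows from \eqref{xi}. For $\log(h/g)$ it follows from \eqref{KL}, from $\E_1g=|\pi|$, and from $\log^2y\le y+1/y$. Thus removing the conditioning changes their averages by $O(|\pi|^{1/2})$. Without conditioning, $\log(h/g)$ has mean at most $1-\gamma$ by \eqref{KL}, and $\xi_\theta$ has mean $\mathcal H(q)$. The same bounds give absolute convergence.
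\end{proof}

\begin{proof}[Proof of Theorem \ref{theff}]
We first check that $\alpha(\sigma_v)\to0$ implies $|\pi|\to0$. For every $k$ we have $\alpha(\sigma_v)\ge\Pb_\infty\{v_ke^{S_n}\ge1\text{ for some }n\ge1\}$, so $\sup_kv_k\to0$. Suppose that $|\pi|>\delta$ along a sequence, where $\delta>0$ is small and fixed. Replace the weights by zero after the first $n$ with $\pi_1+\dots+\pi_n>\delta$. This does not increase the false alarm probability. Since $\pi_n\le v_n$, the new total mass eventually lies in $(\delta,2\delta]$. Lemma \ref{Lup} then gives $\alpha(\sigma_v)\ge\nu\delta/2$, a contradiction.

A stopping time with a finite delay has $\alpha(\tau)>0$ by \eqref{A}. Subtracting the bound of Lemma \ref{Llow}, with $\alpha=\alpha(\tau)$, from that of Lemma \ref{Lup} gives \eqref{bayes}. In \eqref{prob} it suffices to consider $\tau$ with $\alpha(\tau)\le\alpha(\sigma_v)$. For any such feasible $\tau$ the left-hand side of \eqref{bayes} is nonnegative, and so $\alpha(\tau)/\alpha(\sigma_v)\ge e^{\gamma-1}-o(1)$.
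\end{proof}

\begin{proof}[Proof of Theorem \ref{thcomplete}]
We begin with two observations.

First, every summable sequence $\pi\ge0$ arises from some weights through \eqref{pi}, and it determines the process $(V_n)$ almost surely. Indeed, the function $x\mapsto\E_\infty(x-V_{k-1})_+$ is continuous, vanishes at zero, is unbounded, and is strictly increasing where it is positive. So if $\pi_k>0$, there is exactly one suitable $v_k$. If $\pi_k=0$, then $v_k=0$ is suitable, and any suitable $v_k$ gives $V_k=V_{k-1}e^{Z_k}$. We write $\sigma[\pi]$ for the resulting stopping time.

Second, suppose that $v^i\to v$ coordinatewise and $\sup_i\alpha(\sigma_{v^i})<1$. By \eqref{A}, $V_n\ne1$ almost surely. Hence $\sigma_{v^i}\to\sigma_v$ almost surely under every $\Pb_\theta$ and under $\Pb_\infty$. Fatou's lemma gives
\begin{equation}\label{lsc}
\alpha(\sigma_v)\le\liminf_i\alpha(\sigma_{v^i}),\qquad
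D(\theta;\sigma_v)\le\liminf_iD(\theta;\sigma_{v^i}).
\end{equation}
The numbers $\pi_k$ converge too, by bounded convergence.

Fix $\delta>0$ and put $\beta=(1+\delta)e^{1-\gamma}\alpha/\nu$. Let $\mathcal S_n$ be the simplex of all $\pi\ge0$ supported in $\{1,\ldots,n\}$ with $|\pi|=\beta$, and let
\[
F_k=\{\pi\in\mathcal S_n:\ D(k;\sigma[\pi])\le D(k;\tau)\},\qquad k\le n.
\]
The corresponding weights lie in $[0,\beta]$. Passing to convergent subsequences of weights and using the two observations, we see that each $F_k$ is closed.

For $\alpha$ below a bound that does not depend on $n$ or $\tau$, every $\pi\in\mathcal S_n$ belongs to some $F_k$ with $\pi_k>0$. Otherwise $D(k;\tau)<D(k;\sigma[\pi])<\infty$ on the support of $\pi$. Lemmas \ref{Llow} and \ref{Lup} would then give $\log(\nu/\alpha)\le\log(1/\beta)+1-\gamma+o(1)$, that is, $\log(1+\delta)\le o(1)$.

The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed subsets $F_1,\ldots,F_n$ of a simplex have a common point if each face is covered by the sets indexed by its vertices. We have just verified this condition. So there are weights $v^n$ with $D(k;\sigma_{v^n})\le D(k;\tau)$ for all $k\le n$. By Lemma \ref{Lup}, $\alpha(\sigma_{v^n})\le(1+\delta)^2e^{1-\gamma}\alpha$ for small $\alpha$. A subsequence of $(v^n)$ converges coordinatewise, and by \eqref{lsc} its limit satisfies the same bounds for all $k$. Since $\delta$ is arbitrary, the theorem follows.
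\end{proof}

We turn to thresholds that depend on the current time. Note that
\[
e^{-b(x)}=\int_x^{x+1}\lambda(y)\,dy,\qquad
\lambda(y)=-\Lambda'(y)=\Phi_m^{-\epsilon}(y)\prod_{j=0}^m\frac1{\Phi_j(y)} .
\]
Since $0\le\Phi_j'(y)/\Phi_j(y)\le1/y$, we have $b\ge0$ and $0\le b'(x)\le B/x$ with $B=m+2$. Put
\[
n_k=k+t/\mu_1,\qquad k_0=\lceil t\log t\rceil .
\]
The function $\Lambda$ is slowly varying, and $\Lambda(k_0)\sim\Lambda(t)$ as $t\to\infty$.

Under $\Pb_k$, the sequence $(\log(f_{k+j}/f_k))_{j\ge1-k}$ has the law of $(W_j)_{j\ge1-k}$. Hence, for unit weights, $\pi_k$ decreases to
\[
H=\E\Bigl(1-\max_{j<0}e^{W_j}\Bigr)_+ .
\]
Following \cite{SY}, put $\Sigma_n=\sum_{j\le n}f_j/\max_{j\le n}f_j$ and write
\[
\sum_{k\le n}\pi_k=\E_1\max_{j\le n}f_j=\sum_{k\le n}\E_k\Sigma_n^{-1}.
\]
The $\Pb_k$-law of $\Sigma_n\ge1$ tends to the law of $\Sigma$ as $k\to\infty$ and $n-k\to\infty$. Dividing by $n$, we obtain
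\begin{equation}\label{H}
H=\E\,\Sigma^{-1}>0,\qquad G=\log H+\E\log\Sigma .
\end{equation}

The next lemma treats two statistics of the form $V_n=e^{S_n}g_n$, with $g=\lim_ng_n$:
\begin{itemize}
\item CUSUM: $g_n=\max_{k\le n}f_k$. Here $V_0=0$ and $a_n=(1-V_{n-1})_+$. We set $r=0$ and $\bar a=H$.
\item SR with a fixed head start $r\ge0$: $g_n=rf_1+\sum_{k\le n}f_k$. Here $V_0=r$ and $a_n=1$. We set $\bar a=1$.
\end{itemize}

\begin{lemma}\label{Lcurve}
In both cases, let $N=\min\{n\ge1:\log V_n\ge t+b(n)\}$. As $t\to\infty$,
\begin{align}
\mu_1D(k;N)&=t+b(n_k)+\varkappa-\E_k\log(g/f_k)+o(1)\quad\text{uniformly in }k,\label{Dk}\\
\alpha(N)&=(\nu\bar a+o(1))\,e^{-t}\Lambda(t).\label{aN}
\end{align}
\end{lemma}

\begin{proof}
Let $U=\log V_N-t-b(N)$. By \eqref{com}, with $r$ added to $a_1$,
\begin{equation}\label{sum}
\alpha(N)=e^{-t}\sum_k\E_k\bigl[(a_k+r\mathbf 1\{k=1\})\,e^{-b(N)-U};\ N\ge k\bigr].
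\end{equation}
In particular, $\alpha(N)\le(1+r)e^{-t}\Lambda(1)\to0$.

All the estimates below are uniform in $k$. We have
\begin{equation}\label{half}
\E_k\sqrt{g/f_k}\le C,\qquad \E_k\sqrt{(g-g_{k+j})/f_k}\le C\varrho^{\,j}.
\end{equation}
On $\{N\ge k\}$, $S_N-S_{k-1}+\log(g/f_k)\ge t$. So for fixed $\delta\in(0,1)$, Kolmogorov's inequality and \eqref{half} give
\begin{equation}\label{short}
\Pb_k\{k\le N\le k+(1-\delta)t/\mu_1\}=O(1/t).
\end{equation}

Write $\E'=\E_k[\,\cdot\mid N\ge k]$ and $D=D(k;N)$. The delay is finite, since $V_n\ge e^{S_n-S_{k-1}}$ for $n\ge k$. By Wald's identity,
\begin{equation}\label{wald}
\mu_1D=t+\E'b(N)+\E'U-\E'\log(g_N/f_k).
\end{equation}
The variables $V_{k-1}\le g/f_k$ are uniformly tight, so $\E'U=\varkappa+o(1)$ by Lemma \ref{Lover}. For $n\ge k$ we have $0\le\log(g/g_n)\le\sqrt{(g-g_n)/f_k}$. Together with \eqref{half} and \eqref{short}, this shows that the last expectation in \eqref{wald} is $\E_k\log(g/f_k)+o(1)$. Thus \eqref{Dk} will follow from
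\begin{equation}\label{bN}
\E'|b(N)-b(n_k)|\to0 .
\end{equation}

By \eqref{wald} and Jensen's inequality, $\mu_1D\le t+B\log(k+D)+O(1)$. Hence $\E'(N-n_k)\le O(\log n_k)$. By \eqref{short}, $\E'(N-n_k)_-=o(t)$. Therefore $\E'|N/n_k-1|\to0$. Now $|b(N)-b(n_k)|\le B|\log(N/n_k)|$. If $N\ge n_k/2$, this is at most $2B|N/n_k-1|$. On the event $\{k\le N<n_k/2\}$, which has probability $O(1/t)$, it is at most $B\log(1+t/\mu_1)$. This proves \eqref{bN}.

For $k\ge k_0$ we have $b(n_k)-b(k)=o(1)$ and $\E_\infty a_k=\bar a+o(1)$. Since $b(N)\ge b(k)$ on $\{N\ge k\}$, Lemma \ref{Lover} and \eqref{bN} show that the $k$th term of the sum in \eqref{sum} is $(\nu\bar a+o(1))e^{-b(k)}$. These terms add up to $(\nu\bar a+o(1))\Lambda(t)$. By \eqref{short} with $\delta=1/2$, the terms with $k<k_0$ add up to at most
\[
(1+r)\Bigl[\Lambda\Bigl(1+\frac t{2\mu_1}\Bigr)-\Lambda\Bigl(k_0+\frac t{2\mu_1}\Bigr)+O(1/t)\Bigr]=o(\Lambda(t)).
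\]
This proves \eqref{aN}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thGS}]
As $k\to\infty$,
\begin{equation}\label{mono}
\E_k\log\frac{\max_jf_j}{f_k}\uparrow\E\max_jW_j,\qquad
\E_k\log\frac{\sum_jf_j}{f_k}\uparrow\E\log\sum_je^{W_j},
\end{equation}
and both limits are finite by \eqref{half}.

For the lower bound, take $q_k=e^{-b(k)}/\Lambda(k_0)$ for $k\ge k_0$, and $q_k=0$ otherwise. By \eqref{Dk},
\[
\mathcal J(q;\widetilde\tau_t)=t-\log\Lambda(t)+\varkappa-\E\max_jW_j+o(1).
\]
The posterior distribution minimizes the expected logarithmic loss. Comparing it with the distribution $f_k/\sum_jf_j$, we get $\mathcal H(q)\le\E\log\sum_je^{W_j}$. Suppose that $D(\cdot;\tau)\le D(\cdot;\widetilde\tau_t)$ and $\alpha(\tau)\le\alpha(\widetilde\tau_t)$. Then Lemma \ref{Llow} gives
\[
\alpha(\tau)\ge(\nu-o(1))\,e^{-t}\Lambda(t)\,e^{-\E\log\Sigma}.
\]
By \eqref{aN} and \eqref{H}, $\liminf\eff(\widetilde\tau_t)\ge e^{-G}$.

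For the upper bound, fix $s<\E\log\Sigma$. Let $\tau^*$ be the SR rule with head start $r$ and boundary $t+s+b(n)$. By \eqref{Dk}, uniformly in $k$,
\[
\mu_1\bigl[D(k;\widetilde\tau_t)-D(k;\tau^*)\bigr]=\E_k\log\frac{rf_1+\sum_jf_j}{\max_jf_j}-s+o(1).
\]
By \eqref{mono}, the expectation exceeds $s$ by a fixed margin for all large $k$, even when $r=0$. A large fixed $r$ ensures the same for the finitely many remaining $k$. So for large $t$ the rule $\tau^*$ is faster than $\widetilde\tau_t$ by a fixed margin at every $k$. By \eqref{aN}, $\alpha(\tau^*)/\alpha(\widetilde\tau_t)\to e^{-s}/H$. Letting $s\uparrow\E\log\Sigma$ gives $\limsup\eff(\widetilde\tau_t)\le e^{-G}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thsharp}]
Apply Theorem \ref{thineq} with $v_k=\mathbf 1\{k\le n\}$. Since $H\le\pi_k\le1$ for $k\le n$, we have $h/g\ge H\Sigma_n$ and $q_k\le1/(nH)$. Thus
\[
1-\gamma\ge\log H+\sum_{k\le n}q_k\E_k\log\Sigma_n .
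\]
Letting $n\to\infty$ and using Fatou's lemma, we get $G\le1-\gamma$.

To approach this bound, let $\psi$ be the mixture of the uniform densities on $[0,\delta^2]$ and on $[1/\delta,1/\delta+1]$, with weights $1-\delta$ and $\delta$. Put
\[
p_0(x)=\frac{\psi(|x|)}{1+e^x},\qquad p_1(x)=e^xp_0(x)=p_0(-x).
\]
Then $Z_i=X_i$, condition \eqref{A} holds, and both halves of $W$ have steps with density $p_0$. A step $X$ satisfies $\E[e^{X/2}\mid|X|]=1/\cosh(|X|/2)$. In particular, $\varrho\le1-\delta/2$ for small $\delta$.

Consider the right half of $W$, and let $J$ be the time of its first step of size at least $1/\delta$. As $\delta\to0$, the variable $\delta J$ converges in law to a standard exponential variable, and $\max_{0\le j<J}|W_j|\le\delta^2J\to0$ in probability. Moreover,
\[
\E\sum_{j\ge J}e^{W_j/2}\le\frac{2}{\delta\cosh(1/(2\delta))}\to0 .
\]
The same holds for the left half. So $\delta\Sigma$ converges in law to a variable $Y$ with density $ye^{-y}$, for which $\E Y^{-1}=1$ and $\E\log Y=1-\gamma$.

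Let $\Psi(y)=\log y+1/y-1\ge0$. By \eqref{H}, $G=\E\Psi(H\Sigma)$. Take a sequence $\delta\to0$ along which $H/\delta\to c\in[0,\infty]$. If $c=0$ or $c=\infty$, Fatou's lemma gives $G\to\infty$, which is impossible. Otherwise it gives
\[
\liminf G\ge\E\Psi(cY)=\Psi(c)+1-\gamma\ge1-\gamma .
\]
This proves the first claim.

For the second claim it suffices to find, for any fixed $p_0,p_1$, weighted CUSUMs with $\alpha(\sigma_v)\to0$ and $\limsup\eff(\sigma_v)\le e^{-G}$. Take $v_k=e^{-t-b(n_k)}$ and let $t\to\infty$. Then $|\log(v_j/v_k)|\le\delta_t|j-k|$ with $\delta_t=B\mu_1/t\to0$. Hence, uniformly in $k$,
\[
v_k\ge\pi_k\ge v_k\,\E\Bigl(1-\sup_{j<0}e^{W_j+\delta_t|j|}\Bigr)_+=(H-o(1))v_k .
\]
Since $\sum_kv_k\sim e^{-t}\Lambda(t)$, Lemma \ref{Lup} and \eqref{aN} show that $\alpha(\sigma_v)\to0$ and $\alpha(\sigma_v)\ge(1-o(1))\alpha(\widetilde\tau_t)$.

Fix $\delta_0>0$ with $e^{\delta_0/2}\varrho<1$. Then $L=\max\{|j|:W_j+\delta_0|j|\ge0\}$ is integrable. For $\delta_t\le\delta_0$, the nonnegative variable $\log[\sup_jv_jf_j/(v_kf_k)]$ is stochastically dominated under $\Pb_k$ by $\max_{j\ge1-k}W_j+\delta_tL$. Wald's identity and \eqref{ov} now give, uniformly in $k$,
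\[
\mu_1D(k;\sigma_v)\ge t+b(n_k)+\varkappa-\E\max_{j\ge1-k}W_j-o(1)=\mu_1D(k;\widetilde\tau_t)-o(1).
\]
So for large $t$ the rule $\tau^*$ from the previous proof is also faster than $\sigma_v$ at every $k$. It follows that $\limsup\eff(\sigma_v)\le e^{-G}$.
\end{proof}

\end{document}
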